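# Consistency of Penalized Convex Regression in the Presence of a Boundary Pole

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized convex regression estimator minimizes the mean squared residual plus $\lambda_n$ times the mean squared norm of the subgradients. We study it when the unknown convex function may blow up at the boundary of its bounded convex domain in $\mathbb R^d$, as queueing delays do at the edge of stability. We assume that $\lambda_n\to0$ and that the design density is Lipschitz and bounded away from zero. The response must have an integrable negative part, and must become integrable when multiplied by some power of the distance to the boundary. Let $\tau_n=\sqrt{\lambda_n}\log(1+n^{-1}\sum_i|Y_i|)$. We prove that, with probability one, the estimator is uniformly consistent on every compact subset of the domain if and only if $\tau_n\to0$. More generally, it is consistent at every distance greater than $\limsup\tau_n$ from the boundary. This distance is exact, in every dimension, for non-integrable power-type poles along a facet of the cube, when the errors are integrable and $\tau_n$ converges.

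**Keywords:** penalized convex regression, consistency, boundary singularity, heavy traffic

## 1. Introduction

Suppose that we observe iid pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, where $X_i$ lies in a bounded open convex set $\Omega\subset\mathbb R^d$ and $f_*(x)=\mathbb E[Y_1\mid X_1=x]$ is convex. Penalized convex regression estimates $f_*$ by solving

$$
\begin{aligned}
\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-f_i)^2+\frac{\lambda_n}{n}\sum_{i=1}^n\|\xi_i\|^2\\
\text{Subject to}\quad&f_j\ge f_i+\xi_i\cdot(X_j-X_i),\qquad 1\le i,j\le n,
\end{aligned}\tag{1}
$$

and forming, from a solution $(\hat f_i,\hat\xi_i)$, the function

$$
\hat g_n(x)=\max_{1\le i\le n}\{\hat f_i+\hat\xi_i\cdot(x-X_i)\}.\tag{2}
$$

Problem (1) is studied by Chen et al. (2020) and Bertsimas and Mundru (2021). Consistency without a penalty is due to Seijo and Sen (2011) and Lim and Glynn (2012). Lim (2021) obtained consistency of $\hat g_n$ on compact subsets of $(0,1)^d$ whenever $\lambda_n\to0$, assuming that the errors and the subgradients of $f_*$ are square integrable. Later work on related regularized estimators assumes or imposes bounded subgradients; see Liao et al. (2024), Lim (2025), and Senapati and Blanchet (2026).

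These assumptions exclude poles. Yet two of the examples in Lim (2021), the function $1/x$ and the mean waiting time in a single server queue, have a non-integrable pole, which the experiments there avoid by keeping the design away from it. What happens in the interior if the design reaches the pole?

Without a penalty, the fit is a projection onto a cone containing $f_*$. Its empirical distance from $f_*$ is then controlled by the errors alone, however large $f_*$ is. A penalty prevents the fit from descending quickly from the large responses, so it carries them inward.

This paper determines how far they are carried. Define

$$
S_n=1+\frac1n\sum_{i=1}^n|Y_i|,\qquad \tau_n=\sqrt{\lambda_n}\,\log S_n.\tag{3}
$$

Under assumptions A1–A4 below, Theorem 1 shows that $\tau_n\to0$ is necessary and sufficient for consistency on compact sets. Theorems 2 and 3 identify $\tau_n$, with constant one, as the depth to which the pole penetrates. We require more of the design than Lim (2021), but much less of $f_*$. To our knowledge, the effect of a non-integrable pole on (1) has not been studied before.

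Without the convexity constraint, the population version of (1) with a uniform design is $u-\lambda\Delta u=f_*$. For this equation, a boundary disturbance decays like $\exp(-\text{distance}/\sqrt\lambda)$ (Varadhan, 1967). The constraint removes the equation, as it does in the problem of Rochet and Choné (1998). Moreover, for $d\ge2$ the unconstrained response to a point source is not convex. We show that the constrained estimator nevertheless decays at the same rate. One inequality adapts a comparison argument of Caffarelli and Lions, presented by McCann et al. (2023). The other uses a perturbation that lowers only the supporting planes of small slope.

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 treats the two examples, and Section 6 concludes.

## 2. Notation and Definitions

We write $y^\pm=\max(\pm y,0)$ and $\log^+y=\log\max(y,1)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, the volume of a set $K$ is $|K|$, and $D=\max(1,\operatorname{diam}\Omega)$. The subdifferential of a convex function $f$ at $x$ is $\partial f(x)$, and $\partial f(K)=\bigcup_{x\in K}\partial f(x)$. Level sets such as $\{f\le y\}$ are taken within $\Omega$.

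Let $\omega(x)$ be the signed distance from $x$ to $\partial\Omega$, positive in $\Omega$. It is concave and 1-Lipschitz on $\mathbb R^d$. For $\delta>0$, put $\Omega_\delta=\{\omega\ge\delta\}$. On the unit cube, $\Omega_\delta=[\delta,1-\delta]^d$.

The law of $X_1$ is $P$, and $P_n$ denotes an average over the sample. Positive constants $c$ and $C$ may change from line to line and may depend on the sample path, but not on $n$.

We use two elementary facts. The points within distance $r\le1$ of the boundary of a convex subset of $\Omega$ have volume at most $Cr$. For small $\epsilon$, every point of $\bar\Omega$ is within $C\epsilon$ of $\Omega_\epsilon$.

## 3. Main Results

We first record the size of $S_n$ for a pole of order $\alpha\ge1$. Put $\mu_n=\log\log n$ if $\alpha=1$, and $\mu_n=(\alpha-1)\log n$ if $\alpha>1$.

**Proposition 1** *Let the $Y_i$ be iid with $\mathbb E Y_1^-<\infty$ and $\mathbb P(Y_1>y)\asymp y^{-1/\alpha}$ as $y\to\infty$. Then $\log S_n/\mu_n\to1$ a.s.*

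*Proof.* Feller (1946) showed that $\sum_{i\le n}|Y_i|/a_n\to0$ a.s. if $\mathbb E|Y_1|=\infty$, $a_n/n$ is increasing, and $\sum_n\mathbb P(|Y_1|\ge a_n)<\infty$. The upper bound follows with $a_n=n(\log n)^{1+\epsilon}$ if $\alpha=1$, and $a_n=n^{\alpha+\epsilon}$ if $\alpha>1$.

For the lower bound with $\alpha>1$, note that $\mathbb P(\max_{i\le n}Y_i\le n^{\alpha-\epsilon})$ is summable. For $\alpha=1$, apply Hoeffding's inequality to $\min(Y_i^+,n^{1/4})$, whose mean is at least $c\log n$. □

We make the following assumptions.

A1. $\lambda_n\ge0$ and $\lambda_n\to0$ a.s. The choice of $\lambda_n$ may depend on the data.

A2. The pairs $(X_i,Y_i)$ are iid, and $X_1$ has a density $\rho$ that is Lipschitz and bounded away from zero on $\Omega$.

A3. $\mathbb E Y_1^-<\infty$, and $\mathbb E[|Y_1|\,\omega(X_1)^a]<\infty$ for some $a\ge1$.

A4. $\mathbb E[Y_1\mid X_1]=f_*(X_1)$, where $f_*:\Omega\to\mathbb R$ is convex.

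Assumption A3 lets both $f_*$ and the errors grow like any negative power of $\omega$. When $\lambda_n=0$, any solution of (1) may be used.

**Theorem 1** *Assume A1–A4. The following statements hold with probability one.*

*(a) For every $\delta>\limsup_n\tau_n$, we have $\sup_{\Omega_\delta}|\hat g_n-f_*|\to0$. If $f_*$ is differentiable, then also*
$$\sup\{\|\xi-\nabla f_*(x)\|:\xi\in\partial\hat g_n(x),\ x\in\Omega_\delta\}\to0.$$

*(b) If $\limsup_n\tau_n>0$, then $\limsup_n\max_{\Omega_\delta}\hat g_n=\infty$ for some $\delta>0$.*

*In particular, $\hat g_n\to f_*$ uniformly on every compact subset of $\Omega$ if and only if $\tau_n\to0$.*

**Theorem 2** *Assume A1–A4. With probability one, there are points $z_n\in\partial\Omega$ such that, uniformly on compact subsets of $\Omega$,*

$$
(\tau_n-\|x-z_n\|)^+-o(1)\ \le\ \sqrt{\lambda_n}\,\log^+\hat g_n(x)\ \le\ (\tau_n-\omega(x))^++o(1).\tag{4}
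$$

On an interval or a ball, the two bounds in (4) agree along the radius ending at $z_n$. On a cube, $z_n$ could be a corner, so exactness needs a further argument.

**Theorem 3** *Let $\Omega=(0,1)^d$. Assume A1, A2, A4, and $\mathbb E|Y_1-f_*(X_1)|<\infty$. Suppose that*
$$c\,x_1^{-\alpha}\le f_*(x)\le C\,\omega(x)^{-\alpha}$$
*for some $\alpha\ge1$, and that $\sqrt{\lambda_n}\,\mu_n\to\tau\in[0,\infty]$ a.s. Then, with probability one, for every $\delta\in(0,1/2)$,*

$$
\sup_{[\delta,1-\delta]^d}|\hat g_n-f_*|\ \longrightarrow\ \begin{cases}0&\text{if }\delta>\tau,\\ \infty&\text{if }\delta<\tau.\end{cases}
$$

Under A2–A4 we have $\log S_n=O(\log n)$, so $\lambda_n=o((\log n)^{-2})$ always gives consistency. If $\mathbb E|Y_1|<\infty$, then A1 already forces $\tau_n\to0$. Otherwise $S_n\to\infty$, and the choice $\lambda_n=1/\log S_n$ satisfies A1 but makes $\hat g_n(x)\to\infty$ at every $x\in\Omega$.

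## 4. Proofs of the Main Results

The proofs of Theorems 1 and 2 consist of 11 steps. We abbreviate $g=\hat g_n$, $\xi_i=\hat\xi_i$, $\lambda=\lambda_n$, $s=\sqrt{\lambda_n}$, and $M=\max_{\bar\Omega}g^-$. Note that $g(X_i)=\hat f_i$ and $\xi_i\in\partial g(X_i)$. Throughout, $n$ is sufficiently large.

### 4.1 Preliminary Steps

**Step 1:** We fix a sample path with the following three properties, each of which has probability one.

(i) We have $P_nY^-\le C$ and $P_n[|Y|1_{\Omega_h}]\le Ch^{-a}$ for all $h>0$, by A3 and the strong law. The Borel–Cantelli lemma gives $\min_{i\le n}\omega(X_i)\ge cn^{-2}$, so $\log S_n=O(\log n)$.

(ii) Let $\psi_n$ be uniformly bounded Borel functions such that, for almost every $x$, $\psi_n(x_n)\to\psi(x)$ whenever $x_n\to x$. Then $P_n\psi_n\to P\psi$, and
$$P_n[\min(Y,m)\psi_n]\to\mathbb E[\min(Y_1,m)\psi(X_1)]$$
for every positive integer $m$. If the $\psi_n$ vanish outside a fixed $\Omega_h$, then also $P_n[Y\psi_n]\to P[f_*\psi]$. These statements follow from the a.s. weak convergence of countably many weighted empirical measures and the extended continuous mapping theorem.

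(iii) Put $\gamma=1/(3d+3)$ and $r_n=n^{-\gamma}$. For a grid of cubes $Q$ of diameter $r_n$, Hoeffding's inequality gives $\max_Q|P_n(Q)-P(Q)|\le n^{-1/3}$ eventually. Hence $\sum_Q|P_n(Q)-P(Q)|\le Cr_n$, and every bounded Borel function $H$ satisfies

$$
|P_nH-PH|\le Cr_n\sup_\Omega|H|+C\int_\Omega\operatorname{osc}\big(H;B(x,r_n)\cap\Omega\big)\,dx.\tag{5}
$$

In particular, $|P_n(K)-P(K)|\le Cr_n$ for all convex $K\subset\Omega$.

To apply (5) to expressions involving subgradients, we use a standard estimate. If $U$ is convex and $L$-Lipschitz on $\mathbb R^d$, then

$$
\int_\Omega\operatorname{diam}\partial U(B(x,r))\,dx\le CLr,\qquad 0<r\le1.\tag{6}
$$

To verify it, let $x$ be a point of differentiability, and let $\tilde U\ge0$ be $U$ minus its tangent plane at $x$. Write $\mathcal A$ for averaging over balls of radius $3r$. For $p\in\partial U(B(x,r))$, convexity and Jensen's inequality give
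$$r\|p-\nabla U(x)\|\le\max_{B(x,2r)}\tilde U\le3^d(\mathcal AU-U)(x).$$
Integrate the last expression against a smooth compactly supported $\chi\ge1_\Omega$, and move $\mathcal A$ onto $\chi$. We have $|\mathcal A\chi-\chi|\le Cr^2$, and after subtracting a constant, $|U|\le CL$ on the relevant bounded set. This proves (6).

**Step 2:** We collect consequences of optimality. For a convex $v$ on $\Omega$ and any $v_i'\in\partial v(X_i)$, the first-order condition for (1) is

$$
P_n[(g-Y)(g-v)]+\lambda P_n[\xi\cdot(\xi-v')]\le0.\tag{7}
$$

Taking $v=g\pm1$ gives $P_ng=P_nY$.

If $g+m\ge1$ on $\Omega$ and $0<\theta\le1$, then $v=g+(g+m)^{-\theta}$ is a convex nondecreasing function of $g$. Thus

$$
\theta\lambda P_n[\|\xi\|^2(g+m)^{-1-\theta}]\le P_n[(g-Y)(g+m)^{-\theta}].\tag{8}
$$

Such test functions are familiar from Moser (1961) and Boccardo and Gallouët (1989).

If $M>0$, take $v=\max(g,-M/2)$. The second term of (7) is then nonnegative, so
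$$\tfrac{3M}4\cdot\tfrac M4\,P_n(g\le-3M/4)\le\tfrac M2P_nY^-.$$
For $y\ge0$, the set $\{g\le-3M/4\}$ contains the image of $\{g\le y\}$ under the homothety of ratio $M/(4(y+M))$ about a minimizer of $g$ on $\bar\Omega$. Therefore

$$
\Big(\frac M{y+M}\Big)^d\,|\{g\le y\}|\le C\Big(\frac1M+r_n\Big).\tag{9}
$$

Finally, $g\ge g(x)$ on half of any ball centered at $x$. By (5), for $m\ge M$ and $\epsilon^d\ge\sqrt{r_n}$,

$$
\max_{\Omega_\epsilon}(g+m)\le C\epsilon^{-d}P_n(g+m).\tag{10}
$$

**Step 3:** We construct a convex competitor that lowers $g$ only where its slope is small.

Let $\ell_p$ be the largest affine function of slope $p$ that lies below $g$ on $\Omega$. For $x\in\Omega$, the function $p\mapsto\ell_p(x)$ is concave and attains its maximum $g(x)$ exactly on $\partial g(x)$. Take $t,h\in(0,1]$ and $L\ge1+|\min_{\bar\Omega}g|$, and define

$$
\zeta=\omega-h,\qquad U=\max_{\|p\|\le L}\ell_p,\qquad V=\max_{\|p\|\le L}\{\ell_p-t(L-\|p\|)\zeta\},\qquad\varphi=U-V.
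$$

Both $U$ and $V$ are convex and $L$-Lipschitz on $\mathbb R^d$. By the minimax theorem, $U(x)=\min_{y\in\bar\Omega}\{g(y)+L\|x-y\|\}$. Hence $-M\le U\le2DL$ and $|V|\le3DL$ on $\Omega$.

Let $x\in\Omega$ and $p\in\partial g(x)$. If $\|p\|\le L$, then $U(x)=g(x)$. If $\|p\|>L$, concavity shows that the maximum defining $U(x)$ is attained at a slope of norm $L$. Consequently, for $x\in\Omega_h$ and every $p\in\partial g(x)$,

$$
0\le\varphi(x)=t\zeta(x)L-\Big(\max_{B(x,t\zeta(x))}U-U(x)\Big)\le t\zeta(x)(L-\|p\|)^+.\tag{11}
$$

In particular, $U=g$ at every point of $\Omega_h$ where $\varphi>0$.

Apply (7) with $v=\max(V,\sup_{\|p\|\ge L}\ell_p)$. The sample points contribute as follows.

- If $\|\xi_i\|\le L$, concavity in $p$ gives $v(X_i)=V(X_i)$. Take $U_i'=\xi_i$ and $v_i'=V_i'\in\partial V(X_i)$.
- If $\|\xi_i\|>L$ and $X_i\in\Omega_h$, then $v(X_i)=g(X_i)$, and we take $v_i'=\xi_i$. Here $U$ and $V$ have the same value and a common subgradient $U_i'=V_i'$.
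- If $X_i\notin\Omega_h$, then $0\le v-g\le thL$ at $X_i$, and $g\le3DL$ there whenever $v>g$. Hence $(g-Y)(g-v)\ge-thL(3DL+Y^-)$. If also $\|\xi_i\|>L$, we can take $v_i'=\xi_i$ or $\|v_i'\|\le L$, so $\xi_i\cdot(\xi_i-v_i')\ge0$.

It follows that

$$
P_n\big[1_{\Omega_h}\{(U-Y)\varphi+\lambda U'\cdot(U'-V')\}\big]\le CthL^2+\lambda LP_n\big[\|\xi\|1_{\{\|\xi\|\le L\}}1_{\Omega\setminus\Omega_h}\big].\tag{12}
$$

Since $U'\cdot(U'-V')\ge-L\|\xi\|1_{\{\|\xi\|\le L\}}$ at the sample points in $\Omega_h$, we also have

$$
P_n[1_{\Omega_h}(U-Y)\varphi]\le CthL^2+\lambda LP_n\big[\|\xi\|1_{\{\|\xi\|\le L\}}\big].\tag{13}
$$

### 4.2 The Rate of Decay Away from the Boundary

In Steps 4–8 we prove (4) along any subsequence on which $\tau_n$ is bounded away from zero. On such a subsequence, $c/\log n\le s\to0$. Put $\Lambda=\exp(s^{-1/2})$, and call a quantity *negligible* if it is $O(s^k)$ for every $k$. Then $1/\Lambda$ and $\Lambda^jr_n$, for any fixed $j$, are negligible, while $s\log\Lambda\to0$.

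**Step 4:** We shift $g$ to make it positive. Let $b$ be the smallest number at least $\Lambda$ with $|\{g\le b\}|\ge s^{d+1}$. Thus

$$
b>\Lambda\quad\text{implies}\quad|\{g<b\}|\le s^{d+1}.\tag{14}
$$

We have $M\le s^3b$, since otherwise (9) with $y=b$ would make $s^{4d+1}$ negligible. Hence $u=g+b$ is at least $b/2$ on $\bar\Omega$. Inequality (8) with $\theta=1$ and $m=b$ gives

$$
\lambda P_n[\|\xi\|^2/u^2]+P_n[Y^+/u]\le C.\tag{15}
$$

**Step 5:** We show that $u$ cannot decay faster than at rate $1/s$. Precisely, for each $\kappa\in(1,2)$ there is $A$ such that, for each fixed $k$ and all large $n$,

$$
\|p\|\le\kappa\,u(x)\max\{\kappa/s,\ A/\omega(x)\}\qquad\text{for all }x\in\Omega_{s^k},\ p\in\partial g(x).\tag{16}
$$

We use the slab comparison of Caffarelli and Lions, with a hyperbolic sine in place of their affine function.

Choose $R\ge1$ with $\coth R<\kappa$. Then choose $\theta_1\in(0,1)$ and $\epsilon>0$ so small that
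$$W(\theta)=(1+\epsilon)\frac{\sinh(R+\theta)}{\sinh R}$$
satisfies $W(\theta_1)<1+\kappa\theta_1$ and $W'(\theta_1)<\kappa$. Outside $[-R,\theta_1]$, replace $W$ by its tangent lines at the endpoints, so that it is convex.

Put $\sigma=\min\{s/\kappa,\omega(x)/A\}$, and suppose that $\|p\|>\kappa u(x)/\sigma$. Define

$$
\theta(y)=\frac{p\cdot(y-x)}{\sigma\|p\|},\qquad w=W\circ\theta,\qquad\bar u=\frac u{u(x)},\qquad\bar\xi=\frac\xi{u(x)},
$$
$$
\bar U(y)=\min_{z\in\bar\Omega}\{\bar u(z)+\Lambda\|y-z\|\},\qquad G=(w-\bar U)^+.
$$

On $\bar\Omega$ we have $0<\bar U\le\bar u$, and $\bar u\ge1+\kappa\theta$ where $\theta\ge0$. Since $\Lambda\sigma\to\infty$, it follows that $\bar U\ge1+\kappa\theta>w$ where $\theta\ge\theta_1$. Hence, on $\bar\Omega$, we have $G\le3$, and $G$ vanishes outside the convex set
$$\Sigma=\{y\in\bar\Omega:-R\le\theta(y)\le\theta_1,\ \bar U(y)\le3\}.$$

Since $\bar U(x)\le1$ and $w(x)=1+\epsilon$, we have $w\ge G\ge\epsilon/2$ on a homothetic copy of $\Sigma$ about $x$ with a fixed ratio. Also, $\bar u\le4$ on $\{g\le b\}$, so $\Sigma$ contains the homothetic copy of that set about $x$ with ratio $\theta_1\sigma/D$. Thus

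$$
\int_\Omega\rho\,wG\ge c|\Sigma|,\qquad|\Sigma|\ge c\,\sigma^ds^{d+1}.\tag{17}
$$

Apply (7) with $v=u(x)\max(\bar u,w)-b$, and divide by $u(x)^2$. This gives

$$
0\le P_n[wG]+C/b+\lambda P_n\big[1_{\{w>\bar u\}}\,\bar\xi\cdot(\nabla w-\bar\xi)\big].
$$

Let $\bar U'$ be a subgradient selection of $\bar U$, equal to $\bar\xi_i$ at the sample points with $\|\bar\xi_i\|\le\Lambda$. At these points $\bar U=\bar u$. Put $G'=1_{\{w>\bar U\}}(\nabla w-\bar U')$. If $\|\bar\xi_i\|\le\Lambda$, the expression in the last bracket is at most $\nabla w\cdot G'$.

If $\|\bar\xi_i\|>\Lambda$, that expression is nonpositive, while $\nabla w\cdot G'\ge-C(\Lambda/\sigma)1_{\{w>\bar U\}}$. If moreover $w(X_i)>\bar U(X_i)$ and $z$ attains the minimum defining $\bar U(X_i)$, then
$$\bar u(X_i)\le\bar u(z)+\|\bar\xi_i\|\,\|X_i-z\|\le3\|\bar\xi_i\|/\Lambda.$$
By (15), such points have $P_n$-mass at most $C/(\lambda\Lambda^2)$, so their contribution is negligible.

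Thus $P_n[wG+\lambda\nabla w\cdot G']$ is nonnegative up to a negligible error. The function $G'$ is a difference of subgradients of the convex $\Lambda$-Lipschitz functions $\max(w,\bar U)$ and $\bar U$. By (5) and (6), replacing $P_n$ by $P$ causes another negligible error. Integrating by parts, and using $\Delta w=w/\sigma^2$ on $\{G>0\}$, we obtain

$$
\Big(\frac\lambda{\sigma^2}-1\Big)\int_\Omega\rho\,wG\le\frac{C\lambda}\sigma\big(|\Sigma|+\operatorname{area}(\Sigma\cap\partial\Omega)\big)+\text{negligible}.
$$

The cone from $x$ over $\Sigma\cap\partial\Omega$ lies in $\Sigma$, so this area is at most $d|\Sigma|/\omega(x)$, as in Carlier and Lachand-Robert (2001). Since $\lambda/\sigma^2\ge\kappa^2$, dividing by $\lambda|\Sigma|/\sigma^2$ and using (17) gives
$$c\le C\sigma/\omega(x)+o(1)\le C/A+o(1).$$
Here $c$ and $C$ do not depend on $A$ or $k$, and the error is uniform in $x$. This is impossible for large $A$, proving (16).

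We record two consequences. First, for each fixed $k$,

$$
s\,|\log u(x)-\log u(y)|\le\|x-y\|+o(1)\quad\text{uniformly in }x,y\in\Omega_{s^k}.\tag{18}
$$

Indeed, move $x$ and $y$ a fraction $\sqrt s$ of the way toward a fixed interior point. After a fraction $\beta$, we have $\omega\ge c(s^k+\beta)$. By (16), the move changes $s\log u$ by $O(\sqrt s+s\log(1/s))$. On the segment joining the new points, (16) bounds the slope of $s\log u$ by $\kappa^2$, and $\kappa$ is arbitrarily close to 1.

Second,

$$
s\log u=s\log^+g+o(1)\quad\text{uniformly on compact subsets of }\Omega.\tag{19}
$$

This is clear when $b=\Lambda$. Suppose $b>\Lambda$. If $g(x)\le b/2$ at a point of the compact set, then (16) gives $g<b$ on a ball of radius $cs$, contradicting (14). Hence $g\le u\le3g$ on that set.

**Step 6:** We prove that $m_0=\max_{\Omega_{s^3}}u$ satisfies

$$
s\log m_0=\tau_n+o(1).\tag{20}
$$

Put $T=P_nu=P_nY+b$. If $b>\Lambda$, then (14) and (5) give $S_n\ge P_ng\ge b(1-o(1))-M\ge b/2$. Hence $S_n\le T\le3S_n+\Lambda$ in all cases, and $s\log T=\tau_n+o(1)$. By (10), $m_0\le Cs^{-3d}T$. It remains to show that $m_0\ge T/4$.

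Suppose not, and put $Z_i=u(X_i)/T$. Then $Z_i\le n$ and $P_n[Z1_{\{Z\ge1/2\}}]\ge1/2$. If $Z_i\ge1/2$, comparing $X_i$ with a nearest point of $\Omega_{s^3}$ gives
$$\|\xi_i\|/T\ge cZ_i/s^3.$$

Let $\theta=\gamma/(2d)$. If $Z_i$ exceeds a large constant, (10) with $\epsilon=Z_i^{-\theta}$ gives $\max_{\Omega_\epsilon}u\le TZ_i/2$. The same comparison then yields
$$\|\xi_i\|/T\ge cZ_i^{1+\theta}.$$
For the remaining $Z_i\ge1/2$, this bound follows from the first one. Multiplying the two bounds, we get
$$\lambda P_n[(\|\xi\|/T)^2(1+Z)^{-1-\theta}]\ge c/s.$$
But (8) with $m=b+T$ bounds the left side by $C$. This contradiction proves (20).

Whenever $s>0$ and $\Omega_{s^3}$ is nonempty, the convex function $g$ attains its maximum over $\Omega_{s^3}$ at a point with $\omega=s^3$. Let $z_n\in\partial\Omega$ be nearest to that point. For other $n$, choose $z_n$ arbitrarily. Then (18)–(20) give the lower bound in (4).

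**Step 7:** We show that $g$ cannot decay more slowly than at rate $1/s$, except on a small set. Put $q=s\|\nabla g\|/g$ where $g>0$. We claim that, for every $\epsilon\in(0,1)$,

$$
|\{g>b/4,\ q<1-\epsilon\}|\to0.\tag{21}
$$

Use Step 3 with $t=s^3$, $h=s^6$, and any $L\ge L_0=b/\sqrt s$. All spatial integrals in this step are over $\Omega_h$. In (12), the term containing $Y$ has absolute value at most $Ch^{-a}L$, a negligible multiple of $L^2$. By (5) and (6), replacing $P_n$ by $P$ in the remaining terms on the left costs at most $Cr_nL^2$. Since $U=g$ on $\{\varphi>0\}$, we obtain

$$
\int\rho\,U\varphi\le-\lambda\int\rho\,\nabla g\cdot\nabla\varphi+ChL^2.\tag{22}
$$

By (11),
$$\varphi\ge t\zeta\big(L-\|\nabla U\|-\operatorname{diam}\partial U(B(x,tD))\big)\quad\text{a.e.}$$
Together with (6) and $M\le tL$, this gives

$$
\int\rho\,U\varphi\ge t\int\rho\zeta\,g^+(L-\|\nabla g\|)^+-Ct^2L^2.\tag{23}
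$$

For the right side of (22), put
$$F(r)=\int_0^r(L-y)^+dy,\qquad J(p)=F(\|p\|)\,p/\|p\|,\qquad J(0)=0.$$
Since $F$ is concave, the symmetric Jacobian of $J$ at $p$ is at least $(L-\|p\|)^+$ times the identity.

The function $g$ is piecewise affine. Across a face separating gradients $p_-$ and $p_+$, the vector $p_+-p_-$ is normal to the face. Integrating the Jacobian along $[p_-,p_+]$ shows that the normal component of $J(\nabla g)$ jumps by at least
$$\big(L-\max\{\|p_-\|,\|p_+\|\}\big)^+\,\|p_+-p_-\|.$$
By (11), we therefore have the inequality of measures
$$0\le\varphi\,\Delta g\le t\zeta\operatorname{div}J(\nabla g).$$

Let $\beta=(1-\log^+(g/(2DL)))^+$, which equals 1 on $\{\varphi>0\}$. Both $\varphi$ and $\zeta$ vanish on $\partial\Omega_h$. Two integrations by parts yield

$$
-\int\rho\,\nabla g\cdot\nabla\varphi\le\int\varphi\,\nabla\rho\cdot\nabla g-t\int J(\nabla g)\cdot\nabla(\rho\zeta\beta).
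$$

We have $\varphi\|\nabla g\|\le tDF(\|\nabla g\|)$ and $F(r)\le\min(L^2/2,Lr)$. Combining these bounds with (22) and (23), and dividing by $t$, gives

$$
\begin{aligned}
\int\rho\zeta\,g^+(L-\|\nabla g\|)^+\le{}&\frac{\lambda L^2}2\int\rho\zeta\,\frac{\|\nabla g\|}g\,1_{\{2DL<g<2eDL\}}\\
&+C\lambda\int\min(L^2,L\|\nabla g\|)\,1_{\{g<2eDL\}}+Cs^3L^2.
\end{aligned}\tag{24}
$$

Multiply (24) by $2/(sL^3)$ and integrate over $L_0\le L\le L_1=L_0e^{2D/s}$. The first term on the right contributes at most $\int\rho\zeta\,q\,1_{\{g>2DL_0\}}$, and the third contributes $O(s)$. In the second term we have $u\le CL$, so by (16) its contribution is at most
$$Cs\int\big(1+\log^+(C\|\nabla g\|/u)\big)=O(s\log(1/s)).$$

On the left, use
$$\int_{L_0}^{L_1}2(L-r)^+L^{-3}\,dL\ge\frac1{\max(r,L_0)}-\frac2{L_1}.$$
The set $\{g\le b\}$ meets $\Omega_{s^{d+2}}$, so (18) gives $g\le2be^{(D+o(1))/s}$ on $\Omega_h$. Hence $g^+/(sL_1)\to0$ uniformly there. We conclude that

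$$
\int_{\Omega_h\cap\{g>b/4\}}\rho\zeta\Big[\frac1{\max(q,4\sqrt s)}-q\,1_{\{g>2DL_0\}}\Big]\le o(1).\tag{25}
$$

Where $g>2DL_0$, we have $u/g\le1+\sqrt s$. By (16), such points satisfy $q\le\kappa^2(1+\sqrt s)$ if $\omega\ge As$, and $\zeta q=O(s)$ otherwise. As $\kappa$ is arbitrarily close to 1, the negative part of the integrand in (25) tends to zero uniformly. The integral of its positive part therefore tends to zero as well.

On the set in (21), the bracket is at least $\epsilon$. Since $\rho\zeta$ is bounded below on compact subsets of $\Omega$, (21) follows.

**Step 8:** We deduce the upper bound in (4). For a compact convex set $K$, write $K^{(r)}=\{x:B(x,r)\subset K\}$. We have
$$|K|-|K^{(r)}|=\int_0^r\operatorname{area}(\partial K^{(y)})\,dy,$$
and surface area is monotone under inclusion of convex sets. Thus, for compact convex $K\subset Q$,

$$
|Q^{(r)}\setminus K^{(r)}|\le|Q\setminus K|.\tag{26}
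$$

Take $r=s^2$, and set
$$m_j=m_0(1+(1-\epsilon)s)^{-j},\qquad Q_j=\Omega_{s^3+jr},\qquad K_j=Q_j\cap\{g\le m_j\}.$$
Then $K_0=Q_0$ and $Q_{j+1}=Q_j^{(r)}$. By (26),
$$|Q_{j+1}\setminus K_{j+1}|\le|Q_j\setminus K_j|+|K_j^{(r)}\setminus K_{j+1}|.$$

Almost everywhere on $K_j^{(r)}\setminus K_{j+1}$, we have $m_{j+1}<g\le g+r\|\nabla g\|\le m_j$, and hence $q<1-\epsilon$. These sets are disjoint for different $j$. Let $j_*$ be the last index with $m_j\ge b/4$. Then (21) gives

$$
\max_{j\le j_*}|Q_j\setminus K_j|\to0.\tag{27}
$$

Fix $\eta>0$ and $x\in\Omega_{2\eta}$. Let $j\le j_*$ be the largest index with $B(x,\eta)\subset Q_j$. By (27), $g\le m_j$ on at least half of this ball.

If $j=j_*$, then $m_j<b$, so (14) forces $b=\Lambda$. The ball then contains a point with $u\le2\Lambda$. If $j<j_*$, it contains a point with $u\le5m_j$, and (20) gives
$$s\log m_j=\tau_n-(1-\epsilon)(\omega(x)-\eta)+o(1).$$
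In both cases, (18) yields
$$s\log u(x)\le(\tau_n-\omega(x))^++\epsilon D+2\eta+o(1),$$
uniformly in $x$. Since $\epsilon$ and $\eta$ are arbitrary, the upper bound in (4) follows.

### 4.3 Proofs of Theorems 1 and 2

We no longer assume that $\tau_n$ is bounded away from zero.

**Step 9:** We improve a subexponential bound to a constant bound. Let $0<\delta<\delta'$, with $\Omega_{\delta'}$ nonempty. Suppose that, along a subsequence, there are positive integers $N=N_n$ with

$$
\max_{\Omega_\delta}g\le(1+M)2^N,\qquad sN\to0,\qquad N=O(\log n).\tag{28}
$$

We claim that $M$ and $\max_{\Omega_{\delta'}}g$ are bounded along it.

For a large constant $A$, put $y_k=2^kA(1+M)$ and
$$h_k=y_k^{-1/(2a)},\qquad\sigma_k=(\lambda/N)^{1/3}+h_k^{1/2},\qquad L_k=2y_k/\sigma_k.$$
We may assume that $h_k\le\delta/2$ and $\sigma_k\le1/2$. Let
$$E_k=\{x\in\Omega_\delta:g(x)>y_k,\ B(x,\sigma_k)\subset\{g\le2y_k\}\}.$$

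If $E_k$ is nonempty, Step 3 applies with $L=L_k$, $h=h_k$, and $t=\sigma_k/D$. By (11), $\varphi\le2y_k$. For $x\in E_k$ and $r\le\sigma_k$, convexity gives $\max_{B(x,r)}g-g(x)\le rL_k/2$. Hence $U=g$ and $\varphi\ge t\zeta L_k/2\ge y_k\delta/(2D)$ on $E_k$. Dividing (13) by $y_k^2$ and using Step 1(i), we find

$$
P_n(E_k)\le C\Big(\frac M{y_k}+h_k^{1/2}+(sN)^{2/3}P_n\Big[\frac{\|\xi\|}{L_k}1_{\{\|\xi\|\le L_k\}}\Big]\Big).
$$

Since $L_{k+1}\ge2L_k$, the last averages sum to at most 2.

Each $E_k$ is a difference of convex sets, so $|E_k|\le C(P_n(E_k)+r_n)$. The other points of $\Omega_\delta\cap\{y_k<g\le2y_k\}$ lie within $\sigma_k$ of the boundary of $\{g\le2y_k\}$, and have volume at most $C\sigma_k$. Summing over $0\le k<N$ gives

$$
|\Omega_\delta\cap\{g>A(1+M)\}|\le C\big(A^{-1/(4a)}+(sN)^{2/3}+Nr_n\big),
$$

where $C$ does not depend on $A$.

For large $A$ and $n$, the right side is less than half the volume of a ball of radius $\delta'-\delta$. Since $g\ge g(x)$ on half of each ball centered at $x$, we get $g\le A(1+M)$ on $\Omega_{\delta'}$. The volume of $\{g\le A(1+M)\}$ is also bounded below, so (9) shows that $M$ is bounded. The claim follows.

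**Step 10:** We identify the limit. Suppose that, along a subsequence, $M$ is bounded and $g$ is bounded above on a nonempty open set $O\subset\Omega$. We claim that $g\to f_*$ locally uniformly on $O$. It suffices to extract from every subsequence a further one with this property.

Pass to a subsequence on which $g$ converges in $(-\infty,\infty]$ on a countable dense subset of $\Omega$. Let $O'\supset O$ be the interior of the convex hull of the points with finite limits. On $O'$, the functions are locally bounded and hence locally equi-Lipschitz. They therefore converge locally uniformly to some $g_\infty$.

On $\Omega\setminus\overline{O'}$, they tend to infinity locally uniformly. Otherwise, convexity and boundedness on $O$ would give a finite limit at a point of the dense set outside $\overline{O'}$. Since $|\partial O'|=0$, Step 1(ii) is applicable.

Let $\ell\le f_*$ be affine, and put $\psi_n=(\ell-g)^+$. Taking $v=\max(g,\ell)$ in (7) gives
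$$P_n[(Y-\ell)\psi_n+\psi_n^2]\le\lambda\|\nabla\ell\|^2/4.$$
Replace $Y$ by $\min(Y,m)$, let $n\to\infty$, and then let $m\to\infty$. With $\psi=(\ell-g_\infty)^+1_{O'}$, we obtain $P[(f_*-\ell)\psi+\psi^2]\le0$. Hence $g_\infty\ge\ell$ on $O'$. As $\ell$ is arbitrary, $g_\infty\ge f_*$ there.

For the reverse inequality, take a closed ball $B\subset O'$. Fix $L$ large enough for Step 3 and for $g$ to be $L/2$-Lipschitz near $B$. For small fixed $t$ and all small $h$, (11) gives $\varphi\ge t\zeta L/2$ on $B$.

The functions $\varphi$ are uniformly bounded and equi-Lipschitz. By the Arzelà–Ascoli theorem, Step 1(ii), and the inequality just proved,
$$P_n[1_{\Omega_h}(Y-f_*)\varphi]\to0,\qquad P_n[1_{\Omega_h}(f_*-g)^+]\to0.$$
Passing to the limit in (13) therefore yields
$$\frac{tL}2\int_B\rho\,(\omega-h)(g_\infty-f_*)\le CthL^2.$$
Letting $h\downarrow0$ shows that $g_\infty=f_*$ on $B$, which proves the claim.

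**Step 11:** We complete the proofs. Every subsequence has a further one on which $\tau_n$ either tends to zero or stays bounded away from zero.

For Theorem 1(a), assume that $\Omega_\delta$ is nonempty, and choose $\limsup\tau_n<\delta_1<\delta_2<\delta$. In the first case, (10) gives $\max_{\Omega_{\delta_1}}g\le CS_n(1+M)$. In the second case, Step 8 gives $\max_{\Omega_{\delta_1}}\log^+g=o(1/s)$, and $1/s=O(\log n)$. Thus (28) holds on $\Omega_{\delta_1}$ in both cases.

By Steps 9 and 10, $g\to f_*$ locally uniformly on the interior of $\Omega_{\delta_2}$, which contains $\Omega_\delta$. If $x_n\to x$ in $\Omega_\delta$ and $p_n\in\partial g(x_n)$, then $(p_n)$ is bounded and its limit points lie in $\partial f_*(x)$. The assertion about subgradients follows from compactness and the continuity of the gradient of a differentiable convex function.

For Theorem 2, the second case was settled in Steps 6 and 8. In the first case, the argument just given shows that $g$ is bounded on every compact set. All three expressions in (4) are then $o(1)$.

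For Theorem 1(b), take a subsequence with $\tau_n\ge2\eta>0$. Choose $\delta>0$ so that every point of $\partial\Omega$ is within $\eta$ of $\Omega_\delta$. Then (4) gives $\max_{\Omega_\delta}g\ge e^{(\eta-o(1))/s}\to\infty$. □

### 4.4 Proof of Theorem 3

The hypotheses imply A3 and $\mathbb P(Y_1>y)\asymp y^{-1/\alpha}$. Hence $\tau_n\to\tau$ by Proposition 1. Theorem 1 covers $\delta>\tau$, and Theorem 2 covers $\tau=\infty$.

Let $\delta<\tau<\infty$, so that Section 4.2 applies. We show that $g(x^*)\to\infty$ at $x^*=(\delta,1/2,\dots,1/2)$. Suppose instead that $g(x^*)$ is bounded above along a subsequence. Then $s\log u(x^*)\to0$ by (19). We will propagate this bound toward the facet $x_1=0$ until it contradicts (15).

Fix $0<\eta<(\tau-\delta)/2$ and a rational $\epsilon\in(0,\eta/\tau)$. Let $\Pi\subset[1/4,3/4]^{d-1}$ be a cube of diameter at most $\eta$ centered at $(1/2,\dots,1/2)$; it is omitted if $d=1$. Put
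$$y_k=2^{-k},\qquad T_k=(y_k,2y_k]\times\Pi.$$
Choose $k_0$ with $y_{k_0}\in(s^8/2,s^8]$, and let $k_1$ be the last index with $y_k\ge n^{\epsilon-1}$.

We need a sharper form of (5) in these thin layers. With probability one, for all large $n$, all $1\le k\le k_1$, and all convex $K\subset(y_k,2y_k]\times(0,1)^{d-1}$,

$$
|P_n(K)-P(K)|\le Cy_kn^{-\epsilon/(d+3)}.\tag{29}
$$

To see this, divide each layer into $j^d$ congruent boxes, with $j=\lceil n^{\epsilon/(d+3)}\rceil$ divisions per side. By Bernstein's inequality, the relative error in a box exceeds $1/j$ with probability at most $2\exp(-cn^\epsilon/j^{d+2})$. The boundary of $K$ meets at most $Cj^{d-1}$ boxes. A union bound and the Borel–Cantelli lemma give (29), simultaneously for all rational $\epsilon$.

By (18), $u\le m_{k_0}:=e^{(\tau-\eta)/s}$ on $T_{k_0}$. For $k>k_0$, define $m_k=m_{k-1}/(1-2y_k^{1/4})$, so that $m_k\le2m_{k_0}$. Put
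$$a_k=P(T_k\cap\{u\le m_k\})/y_k.$$
Then $a_{k_0}\ge c$.

Consider the convex set
$$K=\{x\in T_k:u(2x_1,x_2,\dots,x_d)\le m_{k-1}\}.$$
Since $\rho$ is Lipschitz, $P(K)=y_k(a_{k-1}+O(y_k))$. If $X_i\in K$ and $\|\xi_i\|\le y_k^{-3/4}u(X_i)$, the subgradient inequality gives $u(X_i)\le m_k$. By (15), the remaining sample points of $K$ have $P_n$-mass at most $Cy_k^{3/2}/\lambda$. Applying (29) twice, we obtain
$$a_k\ge a_{k-1}-Cy_k^{1/2}/\lambda-Cn^{-\epsilon/(d+3)}.$$

These losses sum to $O(s^2)+o(1)$ over $k_0<k\le k_1$. Therefore $P_n(T_k\cap\{u\le2m_{k_0}\})\ge cy_k$ throughout this range. Since $f_*\ge cy_k^{-\alpha}$ on $T_k$, (15) now gives
$$Cm_{k_0}\ge c\sum_{k=k_0}^{k_1}y_k^{1-\alpha}-P_n|Y-f_*|.$$

The last average is bounded. The sum is at least $c\log n$ if $\alpha=1$, and at least $cn^{(1-\epsilon)(\alpha-1)}$ if $\alpha>1$. Taking logarithms and multiplying by $s$ gives, in the limit, $\tau-\eta\ge(1-\epsilon)\tau$. This contradicts the choice of $\epsilon$. □

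## 5. Examples

### 5.1 The Function $1/x$

Figure 1 of Lim (2021) uses $f_*(x)=1/x$ with standard normal errors. Let the design now be uniform on $(0,1)$. By Proposition 1 and Theorem 1, $\hat g_n$ is consistent on all compact sets if and only if

$$
\lambda_n(\log\log n)^2\to0.\tag{30}
$$

For $\lambda_n=(\tau/\log\log n)^2$, Theorem 3 shows that the uniform error on $[\delta,1-\delta]$ tends to zero if $\delta>\tau$ and to infinity if $\delta<\tau$. For $\lambda_n=1/\log\log n$, the estimator diverges at every point.

### 5.2 Single Server Queue

Consider an M/M/1 queue with arrival rate 1 and a service rate $X_i$ drawn uniformly from $(1,2)$. Let $Y_i$ be one draw of the stationary waiting time. Then
$$\mathbb P(Y_1>y\mid X_1=x)=x^{-1}e^{-(x-1)y},\qquad f_*(x)=\frac1{x(x-1)}.$$

Neither $f_*(X_1)$ nor the error is integrable, but A3 holds with $a=1$, and $\mathbb P(Y_1>y)\asymp1/y$. Thus (30) is again necessary and sufficient. In particular, smoothing constants of order $1/n$, as used by Lim (2021), give consistent estimates of the mean waiting time and its derivative on compact sets, even when the design reaches the edge of stability.

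## 6. Conclusions

Under A1–A4, the observable quantity $\tau_n$ decides whether penalized convex regression is consistent in the interior, and it bounds the depth of the region spoiled by a pole. The constant in this bound cannot be improved in any dimension. Failure requires very slow decay of $\lambda_n$ along a subsequence, so every polynomially decreasing choice is safe. The two bounds in (4) need not agree everywhere, and we have not determined the full shape of the region of divergence for a general pole.
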